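\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{The Price of Unanimity for a Brownian Risk without Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a mutual insurer whose Brownian surplus is controlled by reinsurance and kept non-negative by cash injections with a fixed set-up cost. The cheapest policy depends on how the members discount the future. We ask for the least extra initial capital $\Delta(x)$ with which one policy costs no more, under every bounded non-increasing discount function, than the best policy for that function costs from capital $x$. We assume that the debt liability rate $\delta$ is below the net premium rate $\mu$, and let $x\to\infty$. Under proportional reinsurance with volatility $\sigma$, we prove $\Delta(x)\sim\sigma\min(1,2\delta/\mu)\sqrt{x/(\pi\delta)}$. Under excess-of-loss reinsurance with a claim density bounded away from zero near the origin, $\Delta(x)\sim\bar\Lambda\log x$ for an explicit constant $\bar\Lambda$. If only exponential discounting is allowed, these two constants are divided by exactly $\sqrt2$ and $2$. The policies attaining them are explicit.
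\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is a mutual insurance company which services a debt at a constant rate, buys reinsurance, and calls on its members for cash in order to avoid ruin. The members pay for the calls, and they need not agree on the present value of a future payment. They may have different interest rates or different horizons. The company can nevertheless follow only one policy. The objective is to find how much additional capital it needs so that every member is as well off as if he alone had chosen the policy.

Eisenberg and Schmidli \cite{ES} minimized discounted capital injections by reinsurance. Luo and Taksar \cite{LT} solved the model used here, with a fixed cost per call and a debt liability. They showed that a constant retention is optimal, and this constant depends on the discount rate. Later variants include band policies \cite{LTY} and irreversible reinsurance \cite{FFT}. All of these papers fix one discount rate. For the probability of ultimate ruin, Pestien and Sudderth \cite{PS} and B\"auerle and Bayraktar \cite{BB} identified an extremal control. It is stochastically best after a time change, and so it says nothing about calendar dates. Browne \cite{Br} treated a single deadline in a portfolio problem. Groups with heterogeneous discounting are usually studied by averaging the discount functions; see Jackson and Yariv \cite{JY} and Ebert, Wei and Zhou \cite{EWZ}. To our knowledge, the capital needed to satisfy all members at once has not been considered.

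In this paper all parameters of the risk are known, and only the criterion varies. Let $\Delta_{\cA}(x)$ be the extra capital needed when every bounded non-increasing discount function occurs among the members. Let $\Delta_{\cE}(x)$ be the same quantity for exponential discount functions. We assume $0<\delta<\mu$ and prove the following asymptotics as $x\to\infty$.
\[
\begin{array}{l|c|c}
 &\text{proportional}&\text{excess-of-loss}\\ \hline
\Delta_{\cE}(x)& z_*\sqrt{x/(2\pi\delta)}&\frac12\bar\Lambda\log x\\[2pt]
\Delta_{\cA}(x)& z_*\sqrt{x/(\pi\delta)}&\bar\Lambda\log x
\end{array}
\]
Here $z_*=\sigma\min(1,2\delta/\mu)$. The last column requires that the constant $\bar\Lambda$ in \eqref{Lbar} be finite, which holds if the claim density is bounded away from zero near the origin. For exponential claims, $\bar\Lambda$ is three times the mean claim. If the claim distribution function is of order $u^a$ near zero with $a>1$, then both quantities equal $x^{(a-1)/(2a)+o(1)}$ under excess-of-loss reinsurance.

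The second row is the main result. It gives, to first order, the least capital with which one ruin time stochastically dominates every ruin time attainable from $x$. Matching all the constant retentions of \cite{LT} is not enough for this, because a member with a deadline does better by changing the retention dynamically.

Several of our tools are borrowed. The averaging of retentions in Lemma \ref{agg} is the device of Cover's universal portfolio \cite{C}. Ordentlich and Cover \cite{OC} priced the best constant strategy in hindsight as an option, as we do in Section 4.1. Lemma \ref{info} adapts the redundancy bounds of Rissanen \cite{R} and Merhav and Feder \cite{MF}. Lemma \ref{num} uses the supermartingale property familiar from the num\'eraire portfolio \cite{L}.

Section 2 states the problem, and Section 3 reduces it to a comparison of ruin times. Sections 4 and 5 treat proportional and excess-of-loss reinsurance. Section 6 contains examples and closing remarks.

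\section{The Mathematical Model}
Let $w$ be a standard Brownian motion with respect to a filtration $\{\cF_t\}$ satisfying the usual conditions. A policy $\pi$ consists of a predictable retention process $u_s$, increasing stopping times $\tau_i$, and $\cF_{\tau_i}$-measurable injections $\xi_i>0$. As in \cite{LT}, the surplus is
\[
X^\pi_t=x+\int_0^t[\mu(u_s)-\delta]ds+\int_0^t\sigma(u_s)dw_s+\sum_{\tau_i\le t}\xi_i .
\]
For \emph{proportional reinsurance}, $0\le u\le1$, $\mu(u)=\mu u$ and $\sigma(u)=\sigma u$. For \emph{excess-of-loss reinsurance}, $0\le u\le N$ and
\[
\mu(u)=\int_0^u[1-F(y)]dy,\qquad \sigma^2(u)=\int_0^u2y[1-F(y)]dy .
\]
Here $F$ is a distribution on $(0,\infty)$ with a finite second moment, $N\le\infty$ is the upper end of its support, and we write $\mu=\mu(N)$, $\sigma=\sigma(N)$. Throughout the paper we assume
\[
0<\delta<\mu .
\]
A policy is \emph{admissible} if $X^\pi_t\ge0$ for all $t$ almost surely. A call of size $\xi$ costs $g(\xi)=K+c\xi$, where $K>0$ and $c\ge1$.

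Let $\cA$ be the set of bounded non-increasing functions $h:[0,\infty)\to[0,\infty)$, with the convention $h(\infty)=0$. For a member with discount function $h\in\cA$, the cost and the minimal cost are
\[
C_h^\pi(x)=E\sum_i h(\tau_i)g(\xi_i),\qquad V_h(x)=\inf_{\pi\text{ admissible}}C^\pi_h(x).
\]
The \emph{price of unanimity} for a class $\cH\subset\cA$ is
\[
\Delta_{\cH}(x)=\inf\left\{d\ge0:\ \begin{array}{l}\text{some $\pi$ admissible from $x+d$ satisfies}\\ C^\pi_h(x+d)\le V_h(x)\text{ for all }h\in\cH\end{array}\right\}.
\]
For $I\subset(0,\infty)$ we put $\cE_I=\{t\mapsto e^{-rt}:r\in I\}$, and $\cE=\cE_{(0,\infty)}$. Clearly $\Delta_{\cE}\le\Delta_{\cA}$.

Below, $x$ is large and $\ell=(\log x)^2$. The letter $C$ denotes a positive constant which does not depend on $x$ and may change from line to line.

\section{Properties of the Value Functions}
It is convenient to use the \emph{exposure} $z=\sigma(u)\in[0,\sigma]$ as the control, and to write $m(z)=\mu(u)$. For proportional reinsurance, $m(z)=\mu z/\sigma$. For excess-of-loss reinsurance, differentiation gives $m'(z)=\sigma(u)/u\le1$ and, almost everywhere,
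\begin{equation}\label{Lam}
m''(z)=-\frac1{\Lambda(u)},\qquad \Lambda(u):=\frac{u^3[1-F(u)]}{\int_{(0,u]}y^2\,dF(y)} .
\end{equation}
In the latter case $m'$ is continuous on $[0,\sigma)$ and locally Lipschitz on $(0,\sigma)$. In both cases $m$ is concave.

For $k>0$ define
\[
H(k)=\min_{0\le z\le\sigma}\left\{\tfrac12k^2z^2-k[m(z)-\delta]\right\}.
\]
The minimizer $z_k$ corresponds to the retention $\min(\mu/(k\sigma^2),1)$ in the proportional case and $\min(1/k,N)$ in the excess-of-loss case. Put
\[
\theta_k=kz_k,\qquad v_k=\delta-m(z_k)+\theta_kz_k,\qquad D_k(z)=m(z_k)+\theta_k(z-z_k)-m(z).
\]
We have $\theta_k=m'(z_k)$ if $z_k<\sigma$, and $\theta_k\le m'(\sigma-)$ otherwise. Thus $D_k\ge0$. Also $H'(k)=v_k$ and $kv_k=H(k)+\theta_k^2/2$. The function $v_k$ is continuous and non-decreasing, with limits $\delta-\mu<0$ at zero and $\delta$ at infinity. Hence for each $r\ge0$ the equation $H(k)=r$ has one positive root $\kappa(r)$. For $r>0$, the exposure $z_{\kappa(r)}$ is the optimal one found in \cite{LT}.

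We write $k_*=\kappa(0)$, $z_*=z_{k_*}$ and $v_*=v_{k_*}>0$, and denote by $u_*$ the retention corresponding to $z_*$. In the proportional case $u_*=\min(1,2\delta/\mu)$. In the excess-of-loss case $u_*$ is the root of $\mu(u)-\sigma^2(u)/(2u)=\delta$ in $(0,N)$, and $u_*=N$ if there is no such root. It is always finite.

On bounded time intervals, let $Q_k$ be the Girsanov measure under which $W^k_t=w_t+\theta_kt$ is a Brownian motion. Put
\[
S^k_t=[m(z_k)-\delta]t+z_kw_t=z_kW^k_t-v_kt,\qquad \tau^k_y=\inf\{t:S^k_t=-y\}.
\]
Then
\begin{equation}\label{dens}
\frac{dP}{dQ_k}\Big|_{\cF_t}=e^{\theta_kW^k_t-\theta_k^2t/2}=e^{kS^k_t+H(k)t}.
\end{equation}
Consequently, for $k\ge k_*$ and $y>0$,
\begin{equation}\label{tail}
E\big[e^{-H(k)\tau^k_y};\tau^k_y<\infty\big]=e^{-ky},\qquad P(\tau^k_y\le T)\le e^{-ky+H(k)T}.
\end{equation}

Given an exposure process $Z$ and an initial capital $y$, let $X$ be the surplus \emph{without injections}, and let $\tau=\inf\{t:X_t<0\}$. For every $k$,
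\begin{equation}\label{dec}
X_t=y+S^k_t+G_t,\qquad G_t:=\int_0^t(Z_s-z_k)dW^k_s-\int_0^tD_k(Z_s)ds .
\end{equation}
With initial capital $x$, define
\[
\psi_h(x)=\inf_ZEh(\tau),\qquad \psi(x,T)=\inf_ZP(\tau\le T).
\]
If $r>0$ and $k=\kappa(r)$, then $e^{-r(t\wedge\tau)-kX_{t\wedge\tau}}$ is a bounded submartingale with limit $e^{-r\tau}$. It is a martingale when $Z\equiv z_k$. Thus $\psi_h(x)=e^{-\kappa(r)x}$ for $h(t)=e^{-rt}$.

Our first lemma shows that the cash calls affect $\Delta_{\cH}$ only through a bounded term. Put $A=g(1)/(1-e^{-k_*})$ and $B=A/K$.

\begin{lemma}\label{red}
{\rm(i)} If $d>\Delta_{\cH}(x)$, then some exposure process started from $x+d$ satisfies $Eh(\tau)\le B\psi_h(x)$ for all $h\in\cH$.

{\rm(ii)} Let $\Theta\ge1$. Suppose that an exposure process adapted to $w$ and started from $y\ge x$ satisfies $Eh(\tau)\le\Theta\psi_h(x)$ for all $h\in\cH$. Then
\[
\Delta_{\cH}(x)\le y-x+k_*^{-1}\log(\Theta B).
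\]
The hypothesis holds with $\cH=\cA$ if $P(\tau\le T)\le\Theta\psi(x,T)$ for all $T$.
\end{lemma}
\begin{proof}
Under an admissible policy the first call is made no later than the ruin time $\tau$ of its exposure process. So its cost is at least $KEh(\tau)$.

Conversely, follow any $Z$ until $\tau$. From then on, use the exposure $z_*$ and inject one unit whenever the surplus is zero. By \eqref{tail}, the conditional expected number of calls is $1/(1-e^{-k_*})$. So this policy costs at most $AEh(\tau)$. Hence $K\psi_h\le V_h\le A\psi_h$, and (i) follows.

For (ii), start from $y+k_*^{-1}\log(\Theta B)$ and use $z_*$ until the surplus reaches $y$. This happens with probability $1/(\Theta B)$. Then restart the given process with the shifted Brownian motion, and make calls as above. Since $h$ is non-increasing, the cost is at most $A\psi_h(x)/B\le V_h(x)$. The last assertion holds because each set $\{h>s\}$ is empty or an interval starting at $0$.
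\end{proof}

Next we use the time change of \cite{BB}, applied only to the exposures above $z_*$.

\begin{lemma}\label{cap}
For each exposure process there is one with values in $[0,z_*]$, relative to a time-changed filtration and Brownian motion, whose ruin time from the same capital is no smaller.
\end{lemma}
\begin{proof}
Since $H(k_*)=0$, we have $m(z)-\delta\le k_*z^2/2$ for all $z$, with equality at $z_*$. Put $a_t=(Z_t\vee z_*)^2/z_*^2\ge1$. Then $[m(Z_t)-\delta]/a_t\le m(Z_t\wedge z_*)-\delta$. Let $\gamma$ be the inverse of $t\mapsto\int_0^ta_sds$, so that $\gamma_s\le s$. The process $\tilde w_s=\int_0^{\gamma_s}\sqrt{a_t}\,dw_t$ is a Brownian motion. The surplus $\tilde X$ driven by $\tilde w$ with exposure $Z_{\gamma_s}\wedge z_*$ has the same martingale part as $X_{\gamma_s}$, and a drift at least as large. Hence $\tilde X_s<0$ implies $X_{\gamma_s}<0$.
\end{proof}

The lower bounds on $\psi(x,T)$ below are valid in any filtration, so in proving them we may take $Z\le z_*$. The first of them limits the advantage of a dynamic exposure over a constant one. It uses the condition
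\begin{equation}\label{conc}
D_k(z)\ge\frac{(z-z_k)^2}{2L}-\varepsilon ,
\end{equation}
where $L>0$ and $\varepsilon\ge0$.

\begin{lemma}\label{num}
There is a constant $C_0>1$, depending only on the model, with the following property. Let $k\ge k_*$, $T\ge1$ and $y=v_kT$. Suppose that \eqref{conc} holds for all $z\in[0,z_*]$ and that
\[
y\ge x+L\log(C_0\sqrt T)+\varepsilon T .
\]
Then $\psi(x,T)\ge\frac12P(\tau^k_y\le T)$. If $k=k_*$, then also $\psi(x,T)\ge\frac14e^{-k_*y}$.
\end{lemma}
\begin{proof}
Take $Z\le z_*$ with initial capital $x$. By \eqref{dec} and \eqref{conc}, the process $e^{(G_t-\varepsilon t)/L}$ is a $Q_k$-supermartingale starting at $1$. Therefore the event
\[
E_0=\{\tau^k_y\le T,\ G_{\tau^k_y}\ge y-x\}
\]
has $Q_k$-probability at most $1/(C_0\sqrt T)$. On $\{\tau^k_y\le T\}$, the density \eqref{dens} at time $\tau^k_y$ is at most $e^{-ky+H(k)T}=e^{-\theta_k^2T/2}$. So $P(E_0)\le e^{-\theta_k^2T/2}/(C_0\sqrt T)$. On the other hand,
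\[
P(\tau^k_y\le T)\ge P(w_T\le-\theta_kT)\ge\frac{e^{-\theta_k^2T/2}}{\sqrt{2\pi}(1+\theta_k\sqrt T)} .
\]
Since $\theta_k\le m'(0)$, the right side is at least $2P(E_0)$ for a suitable $C_0$. On $\{\tau^k_y\le T\}\setminus E_0$ we have $X_{\tau^k_y}<0$, which proves the first claim. If $k=k_*$, then \eqref{dens} gives $P(\tau^k_y\le T)=e^{-ky}Q_k(\tau^k_y\le T)\ge\frac12e^{-ky}$.
\end{proof}

\section{The Price of Unanimity in the Case of Proportional Reinsurance}
In this section $\theta=\mu/\sigma$, $W_t=w_t+\theta t$ and $T_0=x/\delta$. For all $k\ge\theta/\sigma$ we have $\theta_k=\theta$ and $v_k=\delta$, so the measures $Q_k$ coincide. We call this measure $Q$. The surplus from $y$ is $X_t=y-\delta t+\int_0^tZ_sdW_s$, and optional stopping gives
\begin{equation}\label{budget}
y\ge\delta E_Q(\tau\wedge2T_0).
\end{equation}

Fix $k\ge\theta/\sigma$ and let $y=x+O(\sqrt x)$. When $W$ is a Brownian motion, $\delta\tau^k_y=y+z_kW_{\tau^k_y}$ and $\delta E\tau^k_y=y$. It follows that
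\[
E(W_{\tau^k_y}-W_{T_0})^2=E|\tau^k_y-T_0|=O(\sqrt x).
\]
Thus
\begin{equation}\label{clt}
\delta\tau^k_y=y+z_kW_{T_0}+R,\qquad \|R\|_{L^2}=O(x^{1/4}).
\end{equation}

Let $\chi$ be a standard normal variable with distribution function $\Phi$, and put
\[
\Psi(t,b)=E(b+\sqrt t\,\chi)^+ .
\]
This function is non-decreasing in $t$, and $\Psi(t,b)\ge b^+$. By It\^o's formula, $d\Psi(T-t,W_t)=\Phi(W_t/\sqrt{T-t})\,dW_t$.

\subsection{The case of exponential discounting}
The inequality $\kappa(r)\ge\theta/\sigma$ is equivalent to
\begin{equation}\label{low}
\delta\le\frac{\mu^2+2r\sigma^2}{2\mu},
\end{equation}
which is the low debt case of \cite{LT} together with its boundary. The optimal exposure is then $2\delta\mu\sigma/(\mu^2+2r\sigma^2)$.

\begin{theorem}\label{thP1}
Let $I=(0,\infty)$, or let $I$ be any non-empty set of positive rates satisfying \eqref{low}. Let $z^+$ and $z^-$ be the supremum and the infimum of $z_{\kappa(r)}$ over $r\in I$. Then
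\[
\Delta_{\cE_I}(x)=(z^+-z^-)\sqrt{\frac{x}{2\pi\delta}}+o(\sqrt x).
\]
In particular, $\Delta_{\cE}(x)\sim z_*\sqrt{x/(2\pi\delta)}$.
\end{theorem}
\begin{proof}
Start from $x+(z^+-z^-)\sqrt{T_0/(2\pi)}$. Use the exposure
\[
Z_t=z^-+(z^+-z^-)\Phi\big(W_t/\sqrt{T_0-t}\big)
\]
before $T_0$, and $z^+$ afterwards. For $t\le T_0$,
\[
X_t=x-\delta t+z^-W_t+(z^+-z^-)\Psi(T_0-t,W_t).
\]
We claim that for each $z\in[z^-,z^+]$ the process $X^z_t=x-\delta t+zW_t$ reaches zero by time $\tau$. If $\tau\le T_0$, this follows from $X\ge X^z$ on $[0,T_0]$. If $\tau>T_0$ and $W_{T_0}\le0$, then $X^z_{T_0}\le0$. If $T_0<\tau<\infty$ and $W_{T_0}>0$, then $z^+W_\tau=\delta\tau-x>0$, so $X^z_\tau\le0$. Hence $Ee^{-r\tau}\le e^{-\kappa(r)x}$ for all $r\in I$, and Lemma \ref{red}(ii) gives the upper bound.

Now let $d>\Delta_{\cE_I}(x)$, and take the process given by Lemma \ref{red}(i). Let $r\in I$ satisfy \eqref{low}, and put $k=\kappa(r)$. By \eqref{dens},
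\[
Be^{-kx}\ge Ee^{-r\tau}\ge e^{-k(x-\ell)}\,Q(\tau<\tau^k_{x-\ell}\wedge2T_0).
\]
So the last probability is at most $Be^{-k\ell}$. Apply this to two such rates, with exponents $k$ and $k'$. From \eqref{budget} and \eqref{clt} we get
\[
x+d\ge\delta E_Q\big[(\tau^k_{x-\ell}\vee\tau^{k'}_{x-\ell})\wedge2T_0\big]-o(1)
=x+|z_k-z_{k'}|\sqrt{\frac{T_0}{2\pi}}+O(x^{1/4}).
\]
Under either assumption on $I$, the number $|z_k-z_{k'}|$ can be taken arbitrarily close to $z^+-z^-$.
\end{proof}

\subsection{The case of arbitrary discounting}
For the class $\cE$, the policy above replicates a call option on $W$ with maturity $T_0$. We shall see that for $\cA$ the maturity has to be doubled. The reason is the following bound for a single deadline.

\begin{lemma}\label{dead}
There is a constant $C_1$ such that the following holds for all large $x$. If $t\le2T_0$, $b\le x^{3/5}$ and $\delta t\ge x+z_*\Psi(t,b)+C_1x^{2/5}$, then
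\[
\psi(x,t)\ge\exp\big(\theta b-\theta^2t/2-C_1x^{2/5}\big).
\]
\end{lemma}
\begin{proof}
Take $Z\le z_*$ with initial capital $x$. Put $q=x^{4/5}$ and $s=t-q>0$. Under $Q$, the variable
\[
U=\int_0^sZ\,dW+z_*(b-W_s)^+
\]
has mean $z_*\Psi(s,b)\le z_*\Psi(t,b)$ and variance at most $Cx$. By Cantelli's inequality, $Q(U\le z_*\Psi(t,b)+1)\ge1/(1+Cx)$. Since $Q(W_s<-x^{3/5})\le e^{-x^{1/5}/C}$, the event
\[
E_1=\{U\le z_*\Psi(t,b)+1,\ W_s\ge-x^{3/5}\}
\]
has $Q$-probability at least $1/(Cx)$.

Put $\nu=q^{-1}(b-W_s)^+1_{E_1}$, so that $0\le\nu\le2x^{-1/5}$. Let $Q'$ be the measure which agrees with $Q$ on $\cF_s$ and gives $W$ the drift $\nu$ on $[s,t]$. Let $W'$ be the corresponding $Q'$-Brownian motion. By Chebyshev's inequality, with conditional $Q'$-probability at least $1/2$ given $\cF_s$,
\[
|W'_t-W'_s|\le2\sqrt q\qquad\text{and}\qquad\Big|\int_s^tZ\,dW'\Big|\le2z_*\sqrt q .
\]
Suppose these inequalities hold and $E_1$ occurs. Then $X_t\le x-\delta t+U+2z_*\sqrt q<0$, provided $C_1>2z_*+1$. Moreover $W_t\ge b-2\sqrt q$, and so
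\[
\frac{dP}{dQ'}=\exp\Big(\theta W_t-\frac{\theta^2t}2-\nu(W'_t-W'_s)-\frac{\nu^2q}2\Big)
\ge\exp\Big(\theta b-\frac{\theta^2t}2-Cx^{2/5}\Big).
\]
The event just described has $Q'$-probability at least $1/(Cx)$. The constants $C$ do not depend on $C_1$, so the lemma follows for $C_1$ large.
\end{proof}

\begin{theorem}\label{thP2}
Under proportional reinsurance with $0<\delta<\mu$,
\[
\Delta_{\cA}(x)\sim\sigma\min\Big(1,\frac{2\delta}\mu\Big)\sqrt{\frac{x}{\pi\delta}},\qquad x\to\infty .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $T_1=T_0+z_*x^{3/5}/\delta$ and $y=x+C_2x^{2/5}\log x$, where $C_2$ is a large constant. Start from $y+z_*\sqrt{T_1/\pi}$ and use
\begin{equation}\label{polP}
Z_t=z_*\Phi\big(W_t/\sqrt{2T_1-t}\big)\quad(t\le T_1),\qquad Z_t=z_*\quad(t>T_1).
\end{equation}
Then $X_t=y-\delta t+z_*\Psi(2T_1-t,W_t)$ for $t\le T_1$, and $X_t\ge y+S^{k_*}_t$ for all $t$. We show that
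\begin{equation}\label{goal}
P(\tau\le T)\le e^{C_1x^{2/5}}\psi(x,T)\qquad\text{for all }T .
\end{equation}

Let $T\le T_1$. On $\{\tau\le T\}$ we have
\[
\delta\tau=y+z_*\Psi(2T_1-\tau,W_\tau)\ge y+z_*\Psi(\tau,W_\tau),
\]
and in particular $W_\tau\le x^{3/5}$. Lemma \ref{dead} applies to $(t,b)=(\tau,W_\tau)$. It bounds the density $e^{\theta W_\tau-\theta^2\tau/2}$ by $e^{C_1x^{2/5}}\psi(x,T)$ on this event. Integration with respect to $Q$ gives \eqref{goal}.

Let $T>T_1$ and $\delta\le\mu/2$. Put $b=(\delta T_1-y)/z_*$, which lies in $[\frac12x^{3/5},x^{3/5}]$. Then $\Psi(T_1,b)\le b+1$. Also $\theta b-\theta^2T_1/2=-k_*y$, because $z_*=2\delta/\theta$ and $k_*=\theta/z_*$. Lemma \ref{dead} gives $\psi(x,T)\ge\psi(x,T_1)\ge e^{-k_*y-C_1x^{2/5}}$. Since $P(\tau<\infty)\le e^{-k_*y}$, we obtain \eqref{goal}.

Let $T>T_1$ and $\delta>\mu/2$. Then $z_*=\sigma$ and $v_*<\delta$. If $T\le y/v_*$, choose $k\in[k_*,\theta/\sigma)$ with $v_k=y/T$. For this $k$ we have $z_k=\sigma$ and
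\[
D_k(z)=\frac{(\delta-v_k)(\sigma-z)}\sigma\ge\frac{(\delta-v_k)(\sigma-z)^2}{\sigma^2}.
\]
Here $\delta-v_k\ge\delta-y/T_1\ge x^{-2/5}/C$ for large $x$, with $C$ independent of $C_2$. So \eqref{conc} holds with $L=Cx^{2/5}$ and $\varepsilon=0$. For $C_2$ large, Lemma \ref{num} gives
\[
P(\tau\le T)\le P(\tau^k_y\le T)\le2\psi(x,T).
\]
If $T>y/v_*$, the same lemma gives $P(\tau\le T)\le e^{-k_*y}\le4\psi(x,y/v_*)\le4\psi(x,T)$.

This proves \eqref{goal}. By Lemma \ref{red}(ii),
\[
\Delta_{\cA}(x)\le z_*\sqrt{x/(\pi\delta)}+O(x^{2/5}\log x).
\]

\emph{Lower bound.} Put $k=\theta/z_*\ge k_*$, so that $z_k=z_*$ and $Q_k=Q$. Define
\[
\varphi(T,y)=\delta E_Q(T\wedge\tau^k_y).
\]
This function is smooth for $T,y>0$. It satisfies $0\le\varphi_y\le1$, since $\delta E(\tau^k_{y'}-\tau^k_y)=y'-y$ when $W$ is a Brownian motion. For $t<T\wedge\tau^k_y$,
\[
\varphi(T-t,y+S^k_t)+\delta t=\delta E_Q[T\wedge\tau^k_y\mid\cF_t].
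\]
Hence $\varphi(T-t,y+S^k_t)$ is the surplus produced by the exposure $z_*\varphi_y(T-t,y+S^k_t)\in[0,z_*]$. It stays non-negative up to $T\wedge\tau^k_y$. By \eqref{tail}, if $\varphi(T,y)\le x$, then $\psi(x,t)\le e^{-ky+H(k)t}$ for all $t<T$.

Let $d>\Delta_{\cA}(x)$, and take the process given by Lemma \ref{red}(i). The choice $h=1_{[0,t]}$ shows that $P(\tau\le t)\le B\psi(x,t)$ for all $t$. Suppose that $\varphi(T,y)\le x$, $T\le2T_0$ and $y>\ell$. The event $\{j-1\le\tau<j,\ \tau<T\wedge\tau^k_{y-\ell}\}$ has $P$-probability at most $Be^{-ky+H(k)j}$. On it, the density \eqref{dens} at time $\tau$ is at least $e^{-k(y-\ell)+H(k)(j-1)}$. Summing over $j$, we get
\begin{equation}\label{surv}
Q(\tau<T\wedge\tau^k_{y-\ell})\le Cxe^{-k\ell}.
\end{equation}

Fix $\eta>0$ and a non-empty finite set $\Xi\subset\mathbb R$. Put $s=z_*\sqrt{T_0}$ and $\chi=W_{T_0}/\sqrt{T_0}$. For $\alpha\in\Xi$ define $t_\alpha$ and $y_\alpha$ by
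\[
\delta t_\alpha=x+s[\Psi(1,\alpha)-\eta],\qquad y_\alpha=\delta t_\alpha-s\alpha .
\]
By \eqref{clt}, both $\delta(t_\alpha\wedge\tau^k_{y_\alpha})$ and $\delta(t_\alpha\wedge\tau^k_{y_\alpha-\ell})$ are equal to
\[
x+s\big[\Psi(1,\alpha)-(\alpha-\chi)^+-\eta\big]
\]
up to an error of order $x^{1/4}$ in $L^2(Q)$. In particular, $\varphi(t_\alpha,y_\alpha)=x-\eta s+O(x^{1/4})\le x$, so \eqref{surv} applies to each $\alpha$. With \eqref{budget} this yields
\[
d\ge s\Big(E_Q\max_{\alpha\in\Xi}\big[\Psi(1,\alpha)-(\alpha-\chi)^+\big]-\eta\Big)+O(x^{1/4}).
\]
The function $\Psi(1,\cdot)$ is increasing and $1$-Lipschitz. So the supremum of the bracket over all real $\alpha$ is $\Psi(1,\chi)$, whose mean is $\Psi(2,0)=1/\sqrt\pi$. It remains to let $x\to\infty$, then let $\Xi$ increase to a dense set, and let $\eta\to0$.
\end{proof}

\begin{remark}
The policy \eqref{polP} starts at half of the retention that minimizes the probability of ruin. Until $T_1$, it raises the retention after good claims experience and lowers it after bad experience.
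\end{remark}

\section{The Price of Unanimity in the Case of Excess-of-loss Reinsurance}
In this section we assume $F(u)>0$ for all $u>0$. Then the function $\Lambda$ in \eqref{Lam} is positive, finite and right-continuous on $(0,N)$, and $m$ is strictly concave. Define
\begin{equation}\label{Lbar}
\bar\Lambda=\sup_{0<u<u_*}\frac{u^3[1-F(u)]}{\int_{(0,u]}y^2\,dF(y)}\in(0,\infty].
\end{equation}
If $F$ has a density bounded away from zero near the origin, then $\bar\Lambda<\infty$.

\subsection{Construction of a policy}
Strict concavity of $m$ makes an average of exposures earn more than the average of their premiums. This excess can be used to follow the best of them.

\begin{lemma}\label{agg}
Let $0\le z^1<\dots<z^n\le z_*$, and suppose that \eqref{conc} holds whenever $k\ge k_*$ and $z,z_k\in[z^1,z^n]$. Put $X^i_t=y+[m(z^i)-\delta]t+z^iw_t$ and
\begin{equation}\label{polX}
Z_t=\frac{\sum_iz^ie^{X^i_t/L}}{\sum_ie^{X^i_t/L}} .
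\end{equation}
Then the surplus from $y+L\log n$ satisfies $X_t\ge\max_iX^i_t-\varepsilon t$ for all $t$.
\end{lemma}
\begin{proof}
We may assume $n\ge2$. Let $Y=L\log\sum_ie^{X^i/L}$, and let $p_i$ be the weights in \eqref{polX}. It\^o's formula gives
\[
dY_t=Z_tdw_t+\sum_ip_i\Big[m(z^i)-\delta+\frac{(z^i-Z_t)^2}{2L}\Big]dt .
\]
Apply \eqref{conc} with $z_k=Z_t$ and $z=z^i$, and average over $i$. This shows that the drift is at most $m(Z_t)-\delta+\varepsilon$. Hence $X_t\ge Y_t-\varepsilon t\ge\max_iX^i_t-\varepsilon t$.
\end{proof}

\begin{lemma}\label{up}
Suppose that \eqref{conc} holds for all $k\ge k_*$ and $z\in[0,z_*]$. Here $L$ and $\varepsilon$ may depend on $x$, with $L\log x+\varepsilon x=o(x)$. Then for large $x$,
\[
\Delta_{\cE}(x)\le\tfrac12L\log x+C(1+L+\varepsilon x),\qquad
\Delta_{\cA}(x)\le L\log x+C(1+L+\varepsilon x).
\]
\end{lemma}
\begin{proof}
Let $y\in[x,2x]$ and $T_*=y/v_*$. Choose a grid $0=z^1<\dots<z^n=z_*$ on which the increasing function $z-m'(z)$ has increments at most $x^{-1/2}$. This can be done with $n\le C\sqrt x$. Between adjacent grid points, $m$ exceeds its chord by at most
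\[
(z^{i+1}-z^i)[m'(z^i)-m'(z^{i+1})]\le1/x .
\]
Use \eqref{polX} until $T_*$, and $z_*$ afterwards. By Lemma \ref{agg}, an initial capital of $y+\frac12L\log x+C(1+L+\varepsilon x)$ ensures that
\begin{equation}\label{dom}
X_t\ge y+1+[m(z)-\delta]t+zw_t
\end{equation}
for all $z\in[0,z_*]$ and $t\le T_*$. For $z=z_*$, it ensures \eqref{dom} for all $t$.

For $\cE$, take $y=x$. Let $r>0$ and $k=\kappa(r)$. By convexity of $H$, we have $r\ge v_*(k-k_*)$. So \eqref{tail} and \eqref{dom} give
\[
Ee^{-r\tau}\le Ee^{-r\tau^k_x}+e^{-rT_*}P(\tau<\infty)\le e^{-kx}+e^{-rT_*-k_*x}\le2e^{-kx}.
\]

For $\cA$, take $y=x+L\log(C_0\sqrt{2x/v_*})+2\varepsilon x/v_*$. If $T\le y/\delta$, then $P(\tau\le T)=0$ by \eqref{dom} with $z=0$. If $y/\delta<T\le T_*$, choose $k\ge k_*$ with $v_k=y/T$. Then \eqref{dom} and Lemma \ref{num} give
\[
P(\tau\le T)\le P(\tau^k_y\le T)\le2\psi(x,T).
\]
If $T>T_*$, they give $P(\tau\le T)\le e^{-k_*y}\le4\psi(x,T_*)\le4\psi(x,T)$. In both cases Lemma \ref{red}(ii) completes the proof.
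\end{proof}

\subsection{Lower bounds}
Let $J\subset(0,z_*)$ be a non-degenerate compact interval such that
\begin{equation}\label{J}
-m''\le1/L\quad\text{almost everywhere on }J .
\end{equation}
Each point of $J$ equals $z_k$ for some $k>k_*$, and then $\theta_k=m'(z_k)$. The next lemma rests on the observation that a policy which is good for many rates must, in effect, estimate the drift of $w$ under each measure $Q_k$.

\begin{lemma}\label{info}
Let $z_{k_1},\dots,z_{k_n}\in J$, where the numbers $\theta_{k_i}$ are at mutual distances at least $x^{-1/2}\log x$. Suppose that an exposure process started from $y\ge x/2$ satisfies $Ee^{-H(k_i)\tau}\le Be^{-k_ix}$ for all $i$. Then
\[
y-x\ge L\big[(1-o(1))\log n-\log2\big]-k_*^{-1}\log B,
\]
where $o(1)$ depends only on $x$ and the model.
\end{lemma}
\begin{proof}
Put $T=x/(4\delta+4\sigma)$ and $\rho=\tau\wedge T$. Let $k$ be one of the $k_i$, and let $r=H(k)$. We use in turn the submartingale of Section 3, formulas \eqref{dens} and \eqref{dec}, and Jensen's inequality:
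\[
Be^{-kx}\ge Ee^{-r\rho-kX_\rho}=e^{-ky}E_{Q_k}e^{-kG_\rho}
\ge\exp\Big(-ky+kE_{Q_k}\int_0^\rho D_k(Z_t)dt\Big).
\]
Let $\hat Z_t$ be the point of $J$ nearest to $Z_t$, and put $\hat\theta_t=m'(\hat Z_t)$. On $J$, the function $D_k'=\theta_k-m'$ is non-decreasing and $(1/L)$-Lipschitz, and it vanishes at $z_k$. Therefore
\[
D_k(Z_t)\ge D_k(\hat Z_t)\ge\tfrac12L(\hat\theta_t-\theta_k)^2 .
\]
Let $\hat Q$ be the Girsanov measure under which $w$ has drift $-\hat\theta_t$ on $[0,T]$. It does not depend on $k$. The relative entropy of $Q_k$ with respect to $\hat Q$ on $\cF_\rho$ is
\[
\mathcal I_k=\tfrac12E_{Q_k}\int_0^\rho(\hat\theta_t-\theta_k)^2dt .
\]
Thus $y-x+k_*^{-1}\log B\ge L\mathcal I_k$.

The events
\[
E_i=\big\{\tau>T,\ |w_T/T+\theta_{k_i}|<\tfrac12x^{-1/2}\log x\big\}
\]
are disjoint and belong to $\cF_\rho$. So $\hat Q(E_i)\le1/n$ for some $i$. Under $Q_{k_i}$ the drift of $X$ is at least $-\delta-\sigma$, and Doob's inequality gives $Q_{k_i}(\tau\le T)\le16\sigma^2T/x^2$. Hence $Q_{k_i}(E_i)\ge1-o(1)$. Restricting the two measures to the partition $\{E_i,E_i^c\}$ gives $\mathcal I_{k_i}\ge Q_{k_i}(E_i)\log n-\log2$.
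\end{proof}

We now show that members with deadlines demand an extra $\frac12L\log x$ of capital. In the next lemma $J$ and $L$ are fixed, $J'$ is the middle third of $J$, and constants may depend on $J$ and $L$.

\begin{lemma}\label{gain}
Suppose that $P(\tau\le T)\le B\psi(x,T)$ for all $T$. Then, for large $x$ and all $k$ with $z_k\in J'$,
\[
Ee^{-H(k)\tau}\le\exp\big(-k[x+\tfrac12L\log x-C\log\log x]\big).
\]
\end{lemma}
\begin{proof}
Write $r=H(k)$ and $W=W^k$. The numbers $k$, $r$, $z_k$ and $v_k$ stay in compact subsets of $(0,\infty)$. We first bound $\psi(x,T)$ when $|v_kT-x|\le\ell\sqrt x$.

Put $b=(v_kT-x)/z_k$ and $T'=T+\ell^2$. For $t\le T$ define
\[
\Gamma_t=\sqrt{\frac{T'}{T'-t}}\exp\Big(-\frac{(W_t-b)^2}{2(T'-t)}\Big),\qquad M_t=\frac{1+\Gamma_t}2 .
\]
Then $M$ is a $Q_k$-martingale with $M_0\le1$ and $\frac12\le M_t\le\sqrt{T'}$. It satisfies $dM_t=M_t\zeta_tdW_t$, where
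\[
\zeta_t=-\frac{\Gamma_t}{1+\Gamma_t}\,\frac{W_t-b}{T'-t}.
\]
With $p=|W_t-b|/\sqrt{T'-t}$, we have
\[
|\zeta_t|\le\ell^{-1}p\min\big(1,\sqrt{T'}e^{-p^2/2}\big)\le\ell^{-1}\sqrt{\log T'}\to0 .
\]
So the exposure $Z_t=z_k+L\zeta_t$ lies in $J$ for large $x$. By \eqref{J}, $D_k(Z_t)\le L\zeta_t^2/2$. Hence, by \eqref{dec}, the surplus from $x$ under this exposure is at least
\[
Y_t=x+S^k_t+L\log M_t .
\]
Let $\rho$ be the first zero of $Y$ in $[0,T]$, with $\rho=\infty$ if there is none. By \eqref{dens},
\[
\psi(x,T)\le P(\rho\le T)=e^{-kx}E_{Q_k}\big[e^{r\rho}M_\rho^{-kL};\ \rho\le T\big].
\]
The event $\{\rho\le T-\ell\}$ contributes at most $Ce^{rT-r\ell}$ to the expectation. On $\{T-\ell<\rho\le T\}$, the equation $Y_\rho=0$ reads
\[
z_k(W_\rho-b)=-v_k(T-\rho)-L\log M_\rho .
\]
So $|W_\rho-b|\le C\ell$ on this event. Since $\ell^2\le T'-\rho\le2\ell^2$, it follows that $M_\rho\ge\sqrt x/(C\ell)$. Therefore $M_\rho^{-kL}\le C(\ell/\sqrt x)^{1+kL}M_\rho$ there. As $E_{Q_k}M_{\rho\wedge T}\le1$, we obtain
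\begin{equation}\label{near}
\psi(x,T)\le Ce^{-kx+rT}(\ell/\sqrt x)^{1+kL}.
\end{equation}

For the other values of $T$ we apply \eqref{tail} with $k'=k\pm x^{-1/2}$. Using $z_k$ in the definition of $H(k')$ gives $H(k')\le r\pm v_kx^{-1/2}+\sigma^2/(2x)$. With the better sign,
\begin{equation}\label{far}
\psi(x,T)\le e^{-k'x+H(k')T}\le Ce^{-kx+rT}\exp\Big(-\frac{|v_kT-x|}{2\sqrt x}\Big).
\end{equation}
Finally, $Ee^{-r\tau}=\int_0^\infty re^{-rT}P(\tau\le T)dT$. By \eqref{near} and \eqref{far}, this is at most
\[
Ce^{-kx}\big(\ell^{2+kL}x^{-kL/2}+\sqrt x\,e^{-\ell/2}\big),
\]
which proves the lemma.
\end{proof}

Combining the four lemmas of this section, we arrive at the following result.

\begin{theorem}\label{thX}
Consider excess-of-loss reinsurance with $0<\delta<\mu$ and $F(u)>0$ for all $u>0$.

{\rm(i)} With $\bar\Lambda\in(0,\infty]$ given by \eqref{Lbar},
\[
\lim_{x\to\infty}\frac{\Delta_{\cA}(x)}{\log x}=\bar\Lambda,\qquad
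\lim_{x\to\infty}\frac{\Delta_{\cE}(x)}{\log x}=\frac{\bar\Lambda}2 .
\]

{\rm(ii)} If $I$ is finite, then $\Delta_{\cE_I}(x)$ is bounded in $x$.

{\rm(iii)} If $F(u)/u^a$ is bounded above and away from zero as $u\to0$, for some $a>1$, then both $\Delta_{\cA}(x)$ and $\Delta_{\cE}(x)$ equal $x^{(a-1)/(2a)+o(1)}$.
\end{theorem}
\begin{proof}
(i) If $\bar\Lambda<\infty$, then \eqref{Lam} gives \eqref{conc} with $L=\bar\Lambda$ and $\varepsilon=0$. Lemma \ref{up} yields both upper bounds.

Now let $0<L<\bar\Lambda$. By right-continuity of $\Lambda$, there is an interval $J$ satisfying \eqref{J}. The set $m'(J')$ is a non-degenerate interval. So Lemma \ref{info} can be used with points of $J'$ and with $n$ of order $\sqrt x/\log x$. Together with Lemma \ref{red}(i), it gives $\Delta_{\cE}(x)\ge(\frac12L-o(1))\log x$.

If $d>\Delta_{\cA}(x)$, then the process given by Lemma \ref{red}(i) satisfies the hypothesis of Lemma \ref{gain}. So it satisfies the hypothesis of Lemma \ref{info} with $y=x+d$ and with $x$ replaced by
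\[
x'=x+\tfrac12L\log x-C\log\log x .
\]
Thus $x+d-x'\ge(\frac12L-o(1))\log x$, that is, $d\ge(L-o(1))\log x$. Let $L\uparrow\bar\Lambda$.

(ii) The optimal retentions for the rates in $I$ lie in some interval $[u_1,u_*]$ with $u_1>0$, and $\Lambda$ is bounded on $[u_1,u_*)$. Lemma \ref{agg} therefore applies to the corresponding exposures with $\varepsilon=0$. With a bounded extra capital, it gives $\tau\ge\tau^{\kappa(r)}_x$ for all $r\in I$. Now use Lemma \ref{red}(ii).

(iii) For small $u$, the integral $\int_{(0,u]}y^2dF(y)$ is of order $u^{a+2}$. To see the lower bound, keep only $y\in(\lambda u,u]$ for a small fixed $\lambda$. Also $\sigma(u)\sim u$. Hence $-m''(z)$ is of order $z^{a-1}$ near zero, and $-m''(z)\ge z^{a-1}/C$ almost everywhere on $(0,z_*)$. It follows that, for every $\eta>0$, $k\ge k_*$ and $z\in[0,z_*]$,
\[
CD_k(z)\ge|z-z_k|^{a+1}\ge\eta^{a-1}(z-z_k)^2-\eta^{a+1}.
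\]
Take $\eta=x^{-1/(2a)}$. Lemma \ref{up} then gives $\Delta_{\cA}(x)\le Cx^{(a-1)/(2a)}\log x$.

For the lower bound, take $\eta=(\ell/\sqrt x)^{1/a}$ and $J=[\eta,2\eta]$. Then \eqref{J} holds with $L=\eta^{1-a}/C$, and $m'(J)$ has length of order $\ell/\sqrt x$. Lemma \ref{info}, with $n$ of order $\log x$, gives $\Delta_{\cE}(x)\ge\eta^{1-a}/C=x^{(a-1)/(2a)-o(1)}$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thX}, any finite set of discount rates can be reconciled with a bounded extra capital. Under proportional reinsurance, two distinct rates satisfying \eqref{low} already require capital of order $\sqrt x$. The reason is that those rates share the measure $Q$, while under excess-of-loss reinsurance different rates have different measures $Q_k$.
\end{remark}

\section{Examples and Conclusions}
We illustrate the results with the parameter values and claim distributions of \cite{LT}, and with one further family of distributions.

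\begin{example}
Consider proportional reinsurance with $\mu=4$, $\sigma=0.8$ and $\delta=1.5$. Then $z_*=0.6$. By Theorems \ref{thP1} and \ref{thP2}, $\Delta_{\cE}(x)/\sqrt x\to0.1954\ldots$ and $\Delta_{\cA}(x)/\sqrt x\to0.2763\ldots$, whatever the values of $K$ and $c$.
\end{example}

\begin{example}
Consider excess-of-loss reinsurance and exponential claims with mean $\mu$. With $s=u/\mu$,
\[
\Lambda(u)=\frac{\mu s^3}{2(e^s-1-s-s^2/2)},
\]
which decreases from the value $3\mu$ at zero. So $\Delta_{\cA}(x)\sim3\mu\log x$ and $\Delta_{\cE}(x)\sim\frac32\mu\log x$ for every $\delta\in(0,\mu)$.
\end{example}

\begin{example}
For the Pareto distribution $F(y)=1-(1+y)^{-3}$ we have $\int_0^uy^2dF(y)=u^3/(1+u)^3$. Hence $\Lambda\equiv1$, and under excess-of-loss reinsurance $\Delta_{\cA}(x)\sim\log x$ for every $\delta\in(0,1/2)$.
\end{example}

\begin{example}
For gamma claims with shape parameter $a>1$ and mean larger than $\delta$, Theorem \ref{thX}(iii) gives $\Delta_{\cA}(x)=x^{(a-1)/(2a)+o(1)}$. Every exponent between $0$ and $1/2$ occurs in this way. The exponent is decided by the frequency of small claims.
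\end{example}

We have determined, for a large initial surplus, how much extra capital lets one policy serve members with arbitrary time preferences. The set-up cost and the proportional cost of the calls do not enter the leading term. The type of reinsurance and the distribution of small claims decide its order. Allowing non-exponential discounting multiplies it by $\sqrt2$ under proportional reinsurance, and by $2$ under excess-of-loss reinsurance when $\bar\Lambda<\infty$. We have not treated the case $\delta\ge\mu$, or excess-of-loss reinsurance with claims bounded away from zero. The exact order and constant in Theorem \ref{thX}(iii) also remain open.

\end{document}
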